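# Active Preference Learning with Multiple Populations and No Repeated Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many trials are needed to find a near-optimal slate of $m$ out of $K$ items, when users come from $r$ hidden sub-populations and a slate may not contain the same item twice. If repetition is allowed, the answer is nearly linear in $K$ at every accuracy. Without repetition, we determine the exponent of $K$ exactly once $m$ and $r/m$ are large, for every additive error $\epsilon$ outside a discrete set. The exponent is always an odd integer, does not depend on $m$ or $r$, and equals $\log_\varphi(1/\epsilon)+O(\log\log(1/\epsilon))$, where $\varphi$ is the golden ratio. In particular, beating the greedy ratio $1-1/e$ takes order $K^3$ trials. Nearly that many already attain $1-e^{-2}$, and anything better takes order $K^5$.

## 1 Introduction

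In this work we revisit the preference learning model of Bhargava, Ganti and Nowak [1]. A learner shows a few items to a user from an unknown sub-population, and sees only whether the user liked at least one of them. For pairs of items, their PLANS algorithm finds the optimum from $K(r+1)$ exact rewards. It relies on the diagonal of the reward matrix, that is, on showing one item twice and getting two independent responses. Real users do not respond independently to two copies of an item. We ask what it costs to do without such queries, for slates of any length.

For a concrete example, take an advertising engine with two equally likely types of user. Each user likes each advertisement with probability $1/2$, with two exceptions: one is liked by exactly the first type, and the other by exactly the second. The exceptional pair earns $1$, and every other pair of distinct advertisements earns $3/4$. The diagonal exposes the exceptions in $K$ queries. Without it, order $K^2$ queries are needed.

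One might expect the exponent to keep growing with the length of the slate. We show that it is capped by the accuracy alone. Our contributions are as follows.

1. We reduce the problem to a one-dimensional question: *how unlikely can the value zero be, for a count that shares its first $t$ moments with a Poisson variable?* The answer determines which guarantees are attainable with $K^t$ trials. Every other guarantee needs order $K^{t+1}$.
2. We solve this moment problem for $t\le4$, show that even $t$ never helps, and prove that the attainable error is $\varphi^{-t}$ up to a factor $O(t)$.
3. We give an algorithm that attains these guarantees with deterministic or stochastic rewards. It needs no incoherence, separation or conditioning assumption. The factor multiplying $K^t$ is exponential in $r$ and $m$, so this result concerns large $K$.
4. We show that the phenomenon needs many sub-populations. When $r/m$ is small, local search is near-optimal with nearly linear dependence on $K$.

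**Notation.** We write $A+i$ and $A-i$ for adding and removing an item, and $\varphi=(1+\sqrt5)/2$. The variable $\Pi_\lambda$ is Poisson with mean $\lambda$, and $[z^n]F$ is the coefficient of $z^n$ in $F$.

## 2 Related Work

The closest work is [1], which treats pairs, allows repetition, and leaves longer slates open. The reward of a slate is monotone and submodular, so the greedy algorithm attains the ratio $1-1/e$ with $O(Km)$ values [2]. Bandit algorithms for diverse recommendation inherit this ratio [3, 4]. For general submodular functions, Nemhauser and Wolsey [5] showed that no fixed power of $K$ improves on $1-1/e$ as $m\to\infty$. Our lower bound uses their device of a hidden set. Our upper bound shows that their conclusion fails for any number of sub-populations that does not grow with $K$. Beating $1-1/e$ is NP-hard when $r$ and $m$ are part of the input [6].

Two known methods reach arbitrary accuracy without repetition. Approximate inclusion–exclusion, due to Linial and Nisan [7], needs $K^{O(\sqrt m)}$ values at fixed accuracy. We use it as a tool. Identifiability of mixtures of product distributions, as in Chen and Moitra [8], needs $K^{O(r)}$ values. To our knowledge these were the best exponents available for errors below $1/e$. Chen and Moitra also hide moment-matching distributions among independent coordinates, and test relations between items against disjoint sets of items. Both ideas appear below. Schramm and Weitz [9] complete an incoherent tensor from its entries with distinct indices, but they are given all such entries.

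Even, Goldreich, Luby, Nisan and Veličković [10] proved that $t$-wise independence determines the probability of an intersection up to $2^{-\Omega(t)}$. Linear programming and orthogonal polynomials were applied to such questions by Prékopa [11], by Benjamini, Gurel-Gurevich and Peled [12], and by Peled, Yadin and Yehudayoff [13]. We use the same methods. We are not aware of an earlier determination of the base $\varphi$, or of a link between this moment problem and the query complexity of optimization.

## 3 Models for preference learning without repetition

There are $K$ items and $r$ sub-populations. Sub-population $k$ has probability $p_k$, and its members like item $i$ with probability $u_k(i)$, independently across items. A *slate* is a set of at most $m$ distinct items, where $m\le K$. Let $Z\sim p$, and define

$$v_i=1-u_Z(i),\qquad v_S=\prod_{i\in S}v_i,\qquad L(S)=\mathbb E\,v_S,\qquad R(S)=1-L(S).$$

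These formulas make sense for all sets $S$, but only slates can be shown. For $m=2$, they give the off-diagonal entries of the matrices $L$ and $R$ of [1].

In each round the learner shows a slate $S$. In the *deterministic model* it observes $R(S)$. In the *stochastic model* a fresh user arrives, and the learner observes a Bernoulli variable with mean $R(S)$.

Let $R^\star$ be the largest reward of a slate. A slate is *$(\alpha,\epsilon)$-good* if $R(S)\ge\alpha R^\star-\epsilon$, where $0<\alpha\le1$ and $\epsilon\ge0$. It is *$\epsilon$-optimal* if it is $(1,\epsilon)$-good.

If repetition were allowed as in [1], the learner could observe

$$\mathbb E(v_i-v_l)^2=L(i,i)-2L(i,l)+L(l,l).$$

One pass over the items would then give an $\epsilon/(2m)$-net in $L^2(p)$, of size independent of $K$. A search over the net would finish the task, in $O_{r,m,\epsilon}(K\log(K/\delta))$ rounds in all.

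## 4 Moment structure in our models

With far fewer than $K^{t+1}$ trials, a learner is unlikely ever to show $t+1$ members of a hidden set together. The members may therefore look independent while being only $t$-wise independent. This suggests the following definition.

Call a random variable $N\in\{0,1,2,\dots\}$ *$t$-Poisson with parameter $\lambda>0$* if $\mathbb E\binom Nj=\lambda^j/j!$ for all $j\le t$. Call $(\alpha,\epsilon)$ *$t$-admissible* if

$$1-e^{-\lambda}\ \ge\ \alpha\,\mathbb P(N\ge1)-\epsilon \tag{1}$$

for all such $N$ and $\lambda$. The least $\epsilon$ for which $(1,\epsilon)$ is $t$-admissible is

$$\epsilon_t=\sup_{\lambda,N}\big(e^{-\lambda}-\mathbb P(N=0)\big).$$

This sequence is nonincreasing, and $\epsilon_0=1$. The following three results are proved in the appendix.

**Proposition 4.1.** *For $n\ge1$, a pair is $2n$-admissible if and only if it is $(2n-1)$-admissible. Moreover $\epsilon_1=e^{-1}$ and $\epsilon_3=e^{-2}$. The largest $\alpha$ for which $(\alpha,0)$ is $t$-admissible is $1-e^{-1}$ for $t=1$ and $1-e^{-2}$ for $t=3$.*

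**Theorem 4.2.** *There are absolute constants $c,C>0$ such that, for all $t\ge1$,*
$$c\,t^{-1}\varphi^{-t}\le\epsilon_t\le C\,t\,\varphi^{-t}.$$

**Theorem 4.3.** *Let $t\ge0$, and suppose $(\alpha,\epsilon)$ is not $t$-admissible. There is $C=C(t,\alpha,\epsilon)$ such that the following holds in both models whenever $m\ge C$ and $r\ge Cm$. If an algorithm uses at most $Q$ rounds and returns an $(\alpha,\epsilon)$-good slate with probability at least $1/2$ on every instance, then*
$$Q+1\ \ge\ \tfrac12\big(K/2m^2\big)^{t+1}.$$

## 5 Algorithms for the deterministic model

Our algorithm is called PLUS, for Preference Learning Using Stand-ins. Like PLANS, it grows a small core of items that represents all the others. Unlike PLANS, it cannot certify that an item is close to its representative. It settles for representatives that behave like the item on every slate with at most $t$ items outside the core.

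The core $H$ is a union of disjoint blocks $H_1,\dots,H_{2^m}$. A set is *near* if it has at most $t$ items outside $H$. Put $\gamma=m^{-m}$. The algorithm uses values $\widehat L(S)$, which equal $L(S)$ in the deterministic model. An item $l\in H$ is a *stand-in* for $i\notin H$ if

$$|\widehat L(A+i)-\widehat L(A+l)|\le3\gamma\quad\text{whenever } i,l\notin A \text{ and } A+i \text{ is a near slate.}$$

**Algorithm 1: PLUS.** *Input:* an integer $t\ge1$.

1. Start with all blocks empty.
2. Obtain $\widehat L(S)$ for every near slate $S$ not yet evaluated.
3. If some $i\notin H$ has no stand-in in some block $H_b$, add $i$ to that block and go to step 2.
4. Return the slate $\widehat S\subseteq H$ with the smallest $\widehat L$.

The many blocks replace the missing diagonal. An item cannot be repeated, but its stand-ins from different blocks can be shown together.

**Theorem 5.1.** *Let $t\ge1$, let $(\alpha,\epsilon)$ be $t$-admissible, and let $\eta>0$. There is $m_0=m_0(t,\alpha,\epsilon,\eta)$ such that the following holds for all $m\ge m_0$ and all $r,K$. If every value $\widehat L(S)$ is within $\gamma$ of $L(S)$, then PLUS evaluates at most $m^{O(rm^2)}K^t$ slates and returns an $(\alpha,\epsilon+\eta)$-good slate.*

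Applying Theorem 5.1 at $t$ and Theorem 4.3 at $t-1$ gives our main conclusion.

**Corollary 5.2.** *Let $\epsilon_t<\epsilon<\epsilon_{t-1}$. Fix $m\ge C(\epsilon)$ and $r\ge C(\epsilon)m$. As $K\to\infty$, the number of queries needed to find an $\epsilon$-optimal slate is $\Theta(K^t)$. The exponent $t$ is odd, and as $\epsilon\to0$,*
$$t=\log_\varphi(1/\epsilon)+O(\log\log(1/\epsilon)).$$

The first steps of the trade-off are as follows, up to an arbitrarily small additive slack.

| Queries | Best ratio | Best additive error |
|---|---|---|
| from order $K$ to $o(K^3)$ | $1-e^{-1}\approx0.632$ | $e^{-1}$ |
| from order $K^3$ to $o(K^5)$ | $1-e^{-2}\approx0.865$ | $e^{-2}$ |

The condition $r\ge C(\epsilon)m$ is necessary, up to the value of the constant.

**Proposition 5.3.** *Let $0<\beta\le1/m$. Let $S$ be a slate of size $m$ such that no exchange of one item raises the reward by more than $\beta$. Then $R(S)\ge R^\star-9(r/m)^{1/3}-2m\beta$.*

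## 6 Algorithms for the stochastic model

Theorem 5.1 already tolerates errors of size $\gamma$. We therefore run PLUS with each $\widehat L(S)$ estimated from $\lceil\gamma^{-2}\log(2(K+1)^m/\delta)\rceil$ trials, and stop if the budget of Theorem 5.1 is exceeded.

For the analysis, imagine that the estimates for all slates are drawn in advance. There are at most $(K+1)^m$ slates. By Hoeffding's inequality, all the estimates are within $\gamma$ with probability at least $1-\delta$. This proves the following.

**Theorem 6.1.** *Let $t,\alpha,\epsilon,\eta$ and $m$ be as in Theorem 5.1. In the stochastic model, PLUS returns an $(\alpha,\epsilon+\eta)$-good slate with probability at least $1-\delta$ after $m^{O(rm^2)}K^t\log(K/\delta)$ rounds. Hence the exponent in Corollary 5.2 is the same in both models.*

Local search is equally robust. Take $\beta=\eta/(4m)$. Estimate the current slate and its neighbours to within $\beta/8$, and move when the estimated gain exceeds $\beta/2$. Each move truly gains at least $\beta/4$, so there are at most $4/\beta$ moves. The final slate satisfies the hypothesis of Proposition 5.3.

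**Corollary 6.2.** *If $0<\eta<1$ and $m\ge(18/\eta)^3r$, then an $\eta$-optimal slate can be found with probability at least $1-\delta$ in $O(Km^4\eta^{-3}\log(K/\eta\delta))$ rounds.*

## 7 Conclusions

Forbidding repeated items turns a nearly linear problem into one whose exponent is set by a Poisson moment problem. We have not made $m_0$ explicit. We have also not determined the exponent at the thresholds $\epsilon=\epsilon_t$, or for values of $r/m$ between our two constants. The main open question is whether the factor in front of $K^t$ can be made polynomial in $r$ and $m$.

## A Preliminaries

A *minorant* is a real polynomial $q$ of degree at most $t$ with $q(0)\le1$ and $q(n)\le0$ for all integers $n\ge1$.

**Lemma A.1.** *Fix $\lambda>0$. The infimum of $\mathbb P(N=0)$ over $t$-Poisson variables with parameter $\lambda$ equals the maximum of $\mathbb Eq(\Pi_\lambda)$ over minorants.*

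*Proof.* For any such $N$ and $q$, we have $\mathbb P(N=0)\ge\mathbb Eq(N)=\mathbb Eq(\Pi_\lambda)$.

Conversely, let $F(\mu)$ be the infimum of $\mathbb P(N=0)$ over laws with $(\mathbb E\binom Nj)_{1\le j\le t}=\mu$. The function $F$ is convex. The matrix $(\binom nj)_{0\le n,j\le t}$ is invertible, so small changes to the Poisson masses at $0,\dots,t$ realize every $\mu$ near the Poisson moment vector. Thus $F$ is finite near that vector, and has a supporting affine function $G\le F$ there. Evaluating at point masses shows that $q(n)=G(\binom n1,\dots,\binom nt)$ is a minorant. It attains the infimum. ∎

The next lemma is a form of the result of [7].

**Lemma A.2.** *Let $D\ge1$ and $|S|\le Dm$. There are coefficients $c_U$, depending only on $|U|,|S|,m,D$, such that $\sum|c_U|\le3^{Dm}$ and*
$$\Big|L(S)-\sum_{U\subseteq S,\ |U|\le m}c_UL(U)\Big|\le2e^{-\sqrt{m/D}}.$$

*Proof.* Let $T_m$ be the Chebyshev polynomial, and put
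$$\rho(n)=\frac{T_m(1+2(1-n)/(Dm))}{T_m(1+2/(Dm))}.$$
The denominator is at least $\frac12(1+2/\sqrt{Dm})^m\ge\frac12e^{\sqrt{m/D}}$. So $\rho(0)=1$, and $|\rho(n)|\le\min(1,2e^{-\sqrt{m/D}})$ for $1\le n\le Dm$.

Let $z_i$ indicate that the user does not like item $i$. Expand $\rho(|S|-\sum_{i\in S}z_i)$ as a multilinear polynomial $\sum c_U\prod_{i\in U}z_i$ of degree at most $m$. It is bounded by $1$ on the cube, so Möbius inversion gives $|c_U|\le2^{|U|}$. Taking expectations completes the proof. ∎

## B The first thresholds: Proof of Proposition 4.1

*Even orders.* Let $q$ be a minorant of degree exactly $2n$. If $q(0)\le0$, the zero polynomial dominates it on the nonnegative integers. Otherwise, since its leading coefficient is negative, $q$ has a root $-a<0$. Then $q(x)/(1+x/a)$ is a minorant of lower degree that dominates $q$ on the nonnegative integers. Lemma A.1 gives the first claim.

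*Order one.* We have $\mathbb P(N\ge1)\le\min(1,\lambda)$ and $1-e^{-\lambda}\ge(1-e^{-1})\min(1,\lambda)$. So $(1-e^{-1},0)$ is admissible, and hence so is $(1,e^{-1})$. The variable $N\equiv1$ shows that both are best possible.

*Order three.* Let $N$ equal $1$ with probability $2/3$ and $4$ with probability $1/3$. Its first three factorial moments are $2,4,8$, so it is $3$-Poisson with $\lambda=2$, and it is never zero. It remains to verify (1) for $(1-e^{-2},0)$. This is immediate for $\lambda\ge2$.

For $\lambda\le1$, Bonferroni's inequality and $1-e^{-\lambda}\ge\lambda/2$ give
$$\mathbb P(N\ge1)\le\lambda-\tfrac{\lambda^2}2+\tfrac{\lambda^3}6\le1-e^{-\lambda}+\tfrac{\lambda^4}{24}\le\tfrac{13}{12}(1-e^{-\lambda}).$$
This suffices because $12/13>1-e^{-2}$.

For $1\le\lambda\le2$, the minorant $(1-x)(1-x/3)(1-x/4)$ gives $\mathbb P(N\ge1)\le\lambda-\frac5{12}\lambda^2+\frac1{12}\lambda^3$. Put
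$$h(\lambda)=1-e^{-\lambda}-(1-e^{-2})\big(\lambda-\tfrac5{12}\lambda^2+\tfrac1{12}\lambda^3\big).$$
On $[1,2]$ we have $e^{-\lambda}\ge(2-\lambda)/e\ge\max(0,\frac56-\frac\lambda2)$, so $h''\le0$. Since $h(1)>0$ and $h(2)=0$, it follows that $h\ge0$ there. ∎

## C The golden ratio: Proof of Theorem 4.2

*Lower bound.* Let $n=t+1$. Using Laurent expansions on the circle $|\omega|=1$, define
$$\psi_\lambda(k)=[\omega^n]\,(-\omega)^ke^{\lambda(\omega-1/\omega)}.$$
Up to sign, this is the Bessel value $J_{n-k}(2\lambda)$. It is real, and $|\psi_\lambda(k)|\le1$ because the function being expanded has modulus one on the circle.

We have $\mathbb E\big[\binom{\Pi_\lambda}j(-\omega)^{\Pi_\lambda}\big]=e^{-\lambda-\lambda\omega}(-\lambda\omega)^j/j!$. Hence, for $0\le j\le t$,
$$\mathbb E\Big[\tbinom{\Pi_\lambda}j\psi_\lambda(\Pi_\lambda)\Big]=e^{-\lambda}\frac{(-\lambda)^j}{j!}\,[\omega^n]\,\omega^je^{-\lambda/\omega}=0.$$
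So $\mathbb P(N=k)=\mathbb P(\Pi_\lambda=k)(1-\psi_\lambda(k))$ defines a $t$-Poisson variable. It follows that $e^{-\lambda}\psi_\lambda(0)\le\epsilon_t$ for every $\lambda>0$. On the other hand, partial fractions give
$$\int_0^\infty e^{-\lambda}\psi_\lambda(0)\,d\lambda=[\omega^n]\frac1{1-\omega+1/\omega}=[\omega^n]\frac{\omega}{(\varphi-\omega)(\omega+1/\varphi)}=\frac{\varphi^{-n}}{\sqrt5}.$$
Splitting the integral at $\lambda=n$ yields $\varphi^{-n}/\sqrt5\le n\epsilon_t+e^{-n}$. For $n\ge2$ we have $e^{-n}\le0.8\,\varphi^{-n}/\sqrt5$, which proves the lower bound.

*Upper bound.* Let $h_b(x)=[z^b]\,e^{\lambda z}(1-z)^x$, a Charlier polynomial of degree $b$. The identity
$$\mathbb E\big[e^{\lambda(z+z')}((1-z)(1-z'))^{\Pi_\lambda}\big]=e^{\lambda zz'}$$
shows that $\mathbb Eh_b(\Pi_\lambda)^2=\lambda^b/b!$.

Take an odd $a\ge1$ and an integer $k\ge0$ with $3a+4k\le t$, and put $b=a+2k$. All terms in the expansion of $h_b(-a)$ are positive. Keeping one of them gives
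$$h_b(-a)\ge\binom{a+k-1}k\frac{\lambda^{a+k}}{(a+k)!}=\frac a{a+k}\cdot\frac{\lambda^{a+k}}{a!\,k!}.$$
Since $a$ is odd, the polynomial
$$q(x)=\frac{h_b(x-a)^2}{h_b(-a)^2}\prod_{i=1}^a\Big(1-\frac xi\Big)$$
is a minorant of degree $3a+4k$, with $q(0)=1$. At integers $x\ge1$ the product equals $-\binom{x-1}a\ge-\binom xa$. Also $\binom xa\mathbb P(\Pi_\lambda=x)=\frac{\lambda^a}{a!}\mathbb P(\Pi_\lambda=x-a)$. Therefore
$$e^{-\lambda}-\mathbb Eq(\Pi_\lambda)\le\frac{\lambda^{a+b}}{a!\,b!\,h_b(-a)^2}\le\Big(1+\frac ka\Big)^2\frac{a!\,k!\,k!}{b!}.\tag{2}$$
The right side does not depend on $\lambda$, so it bounds $\epsilon_t$.

We may assume that $t$ is large. Let $k=\lfloor\varphi^{-2}t/\sqrt5\rfloor$, and let $a$ be the largest odd integer not exceeding $\varphi^{-3}t/\sqrt5$. Since $3\varphi^{-3}+4\varphi^{-2}=\sqrt5$, we have $t-10\le3a+4k\le t$. Since $\varphi^{-3}+2\varphi^{-2}=1$, the number $\frac{b!}{a!k!k!}\varphi^{-3a-4k}$ is a trinomial probability, evaluated within $O(1)$ of the mean. By Stirling's formula it is $\Omega(1/t)$. So (2) is $O(t\varphi^{-t})$. ∎

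## D Hidden slates: Proof of Theorem 4.3

*One hidden set.* Take $N$ and $\lambda$ violating (1). After mixing in a little of the Poisson law, we may assume that $N$ has positive mass at $0,\dots,t$.

For a large integer $s$, delete the mass above $s$. Then adjust the masses at $0,\dots,t$ so that the binomial moments of orders $j=0,\dots,t$ become $\binom sj(\lambda/s)^j$. The adjustments solve a fixed invertible linear system whose right side tends to zero as $s\to\infty$. So for large $s$ we obtain a random variable $N_s\le s$, and $\mathbb P(N_s=0)\to\mathbb P(N=0)$.

Let $Y$ be a uniformly random subset of $\{1,\dots,s\}$ of size $N_s$. It contains any given $j\le t$ elements with probability $(\lambda/s)^j$. Thus any $t$ of its membership indicators are independent with mean $\lambda/s$. Fix $s>\max(t,\lambda)$ so large that
$$1-(1-\lambda/s)^s<\alpha\,\mathbb P(Y\ne\emptyset)-\epsilon.\tag{3}$$

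*The instance.* We may assume $K\ge2m^2$. Form $g=\lfloor m/s\rfloor$ groups of $n=\lfloor K/g\rfloor$ items each. Nobody likes the leftover items. In each group, hide a uniformly random set of $s$ items.

A user picks a group uniformly and likes only items of that group. The liked part of its hidden set is distributed as $Y$. Each other item of the group is liked independently with probability $\lambda/s$. This requires at most $2^sg$ sub-populations, indexed by the group and the value of $Y$. Showing all the hidden sets proves that $R^\star\ge\mathbb P(Y\ne\emptyset)$.

Call a slate *revealing* if it meets some hidden set in more than $t$ items. A non-revealing slate with $m_j$ items in group $j$ has reward
$$R_0(S)=1-\frac1g\sum_j(1-\lambda/s)^{m_j}\le1-(1-\lambda/s)^{m/g}.$$
As $m\to\infty$ we have $m/g\to s$. So by (3), for large $m$ every $(\alpha,\epsilon)$-good slate is revealing. A fixed slate is revealing with probability at most
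$$\binom m{t+1}(s/n)^{t+1}\le(2m^2/K)^{t+1}.$$

Run the algorithm against $R_0$, which does not depend on the hidden sets. In either model, this run can be coupled with the true run until the first revealing slate. Counting the output as one more slate, the success probability is at most $(Q+1)(2m^2/K)^{t+1}$. ∎

## E Analysis of the PLUS algorithm: Proof of Theorem 5.1

We assume $\eta<1$ and $m\ge\max(t,2)$.

*Number of slates.* If $l\in H$ and $|u_k(i)-u_k(l)|\le\gamma$ for every $k$, then $l$ is a stand-in for $i$. So no block contains two items from the same cell of a grid of side $\gamma$ in $[0,1]^r$. Hence $|H|\le2^m\gamma^{-r}$. A near slate stays near as $H$ grows. The number of slates evaluated is therefore at most $(K+1)^t(|H|+1)^m=m^{O(rm^2)}K^t$.

*Quality of the output.* From now on $H$ is the final core. Split an optimal slate as $S_0\cup S_1$, where $S_0$ is its part in $H$. For $i\in S_1$ and each block $b$, fix a stand-in $l(i,b)\in H_b$. Define the $[0,1]$-valued random variables
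$$x_i=2^{-m}\sum_bv_{l(i,b)},\qquad w=\prod_{i\in S_1}x_i,\qquad y=v_{S_0}.$$
Call a quantity *negligible* if it tends to zero faster than every power of $1/m$, uniformly in $r$, $K$ and the instance.

The proof uses two lemmas. The first says that the $v_i$ behave like $t$-wise independent variables with conditional means $x_i$.

**Lemma E.1.** *Fix $D\ge1$. Let $T\subseteq S_1$ with $1\le|T|\le t$, and let $M$ be a monomial of degree at most $Dm$ in the $x_i$, with repeated factors allowed. Then*
$$\mathbb E\Big[y\,M\prod_{i\in T}(v_i-x_i)\Big]$$
*is negligible. Also, $L(\widehat S)$ exceeds $\mathbb E[yw]$ by at most a negligible amount.*

*Proof.* Let $l$ be a stand-in for $i$. Suppose that $i,l\notin A$ and that $A+i$ is a near set of size at most $(D+1)m$. Apply Lemma A.2 to $A+i$ and to $A+l$. Corresponding terms $L(U)$ are either equal or differ by at most $5\gamma$. Hence
$$|L(A+i)-L(A+l)|\le5\gamma\,3^{(D+1)m}+4e^{-\sqrt{m/(D+1)}},\tag{4}$$
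which is negligible.

In the expression of the lemma, replace each occurrence of each $x_j$ by $v_{l(j,b)}$, drawing a fresh uniform block $b$ every time. Averaging over these draws recovers the expression, and the integrand always lies in $[-1,1]$. Except with probability at most $((D+2)m)^22^{-m}$, the blocks drawn are distinct and disjoint from $S_0$. In that case all the items involved are distinct. Fix $i\in T$ and expand the other factors. This gives $2^{|T|-1}$ terms of the form $\pm(L(A+i)-L(A+l))$, each bounded by (4).

The same replacement in $yw$ produces a random slate inside $H$. Its average value of $L$ is at most $\mathbb E[yw]$ plus the probability of a collision. Step 4 loses at most a further $2\gamma$. ∎

The second lemma turns admissibility into a polynomial inequality. Its polynomials do not depend on the number of items.

**Lemma E.2.** *There are polynomials $P_1,\dots,P_t$, depending only on $t,\alpha,\epsilon,\eta$, with the following property. For every $n$ and all $v,x\in[0,1]^n$, writing $w=\prod_ix_i$,*
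$$1-w-\alpha\Big(1-\prod_iv_i\Big)+\epsilon+\eta\ \ge\ w\!\!\sum_{1\le|T|\le t}\!\Big[P_{|T|}\big(w,(x_i)_{i\in T}\big)\prod_{i\in T}(v_i-x_i)-\frac\eta{2^t}\prod_{i\in T}(2-v_i-x_i)\Big].\tag{5}$$

*Proof.* We first construct minorants $q_w$, continuous in $w\in[0,1]$ and zero for $w\le\eta/2$, such that
$$1-w-\alpha\big(1-\mathbb Eq_w(\Pi_{-\log w})\big)+\epsilon+\eta>0.\tag{6}$$
For $w<\eta$ the zero polynomial satisfies (6). For each $w\in[\eta,1)$, some minorant satisfies it by Lemma A.1 and admissibility. For $w=1$ the minorant $1-x$ does. Each of these choices remains valid in a neighbourhood contained in $(\eta/2,1]$. Minorants form a convex set and (6) is affine in $q$, so a finite partition of unity gives $q_w$.

Suppose $w>0$. Let $N=\sum_iN_i$ with independent summands, defined as follows. With probability $v_i$ we set $N_i=0$. Otherwise $N_i$ is $\Pi_{-\log x_i}$ conditioned to be positive, which we read as $1$ when $x_i=1$. Then $\mathbb P(N=0)=\prod_iv_i$. Multiplying the generating functions of the summands gives
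$$\mathbb E(1+z)^N=w^{-z}\prod_i\big(1-(v_i-x_i)\,g(x_i,z)\big),\qquad g(x,z)=\frac{1-x^z}{1-x},\quad g(1,z)=z.$$

As a power series in $z$, the function $g$ has no constant term, and its coefficients are continuous on $0<x\le1$. The coefficient of $z^j$ on the left is $\mathbb E\binom Nj$. The factor $w^{-z}$ is the corresponding series for $\Pi_{-\log w}$. Expanding $q_w$ in the binomial basis therefore gives
$$\prod_iv_i\ge\mathbb Eq_w(N)=\mathbb Eq_w(\Pi_{-\log w})+\sum_{1\le|T|\le t}c_{|T|}\big(w,(x_i)_{i\in T}\big)\prod_{i\in T}(v_i-x_i).\tag{7}$$
Here $c_j$ does not depend on $n$ and vanishes for $w\le\eta/2$. It is continuous on the compact set $\{(w,x_1,\dots,x_j):0\le w\le x_i\le1\}$. When $w=0$, we read the right side of (7) as zero, and the inequality still holds.

The function $\alpha c_j/w$, extended by zero at $w=0$, is continuous on the same set. By the Weierstrass theorem, some polynomial $P_j$ approximates it within $\eta/2^t$. Combining (6), (7) and $|v_i-x_i|\le2-v_i-x_i$ proves (5). ∎

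*Completion of the proof.* Apply (5) to $(v_i,x_i)_{i\in S_1}$, multiply by $y$, and take expectations. On the right, substitute $2-v_i-x_i=2(1-x_i)-(v_i-x_i)$ and expand.

Every resulting term that contains a factor $v_i-x_i$ is covered by Lemma E.1, with $D$ independent of $m$. The coefficients of these terms have total size $O(m^t)$, so their sum is negligible. The remaining terms contribute
$$-\frac\eta{2^t}\,\mathbb E\Big[yw\sum_{1\le|T|\le t}2^{|T|}\prod_{i\in T}(1-x_i)\Big]\ \ge\ -\eta\,\mathbb E\prod_{i\in S_1}x_i(2-x_i)\ \ge\ -\eta.$$

On the left, add the nonnegative quantity $(1-\alpha+\epsilon+\eta)\,\mathbb E(1-y)$. Since $\mathbb E[y\,v_{S_1}]=1-R^\star$, we obtain
$$1-\mathbb E[yw]\ \ge\ \alpha R^\star-\epsilon-2\eta-\text{negligible}.$$
By Lemma E.1, $R(\widehat S)\ge\alpha R^\star-\epsilon-3\eta$ for large $m$. Replacing $\eta$ by $\eta/3$ proves the theorem. ∎

## F Few sub-populations: Proof of Proposition 5.3

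Put $\theta=(r/m)^{1/3}$ and $h=\lceil1/\theta\rceil$. We may assume $\theta\le1/2$. Write $u_i=1-v_i$, and let $\ell=\min_{j\in S}\mathbb E[v_{S-j}u_j]$. The sum of these $m$ expectations is the probability that exactly one item of $S$ is liked, so $\ell\le1/m$. Local optimality gives
$$\mathbb E[v_Su_i]\le\ell+\beta\le2/m\qquad(i\notin S).\tag{8}$$

Let $S^\star$ be an optimal slate of size $m$. Put $A=S^\star\setminus S$ and $B=S\setminus S^\star$. Call a sub-population *bad* if $u_i>\theta$ there for some $i\in A$. By (8),
$$\mathbb E[v_S1_{\rm bad}]\le2r/(m\theta)=2\theta^2.$$
For each sub-population, mark the $h$ items of $B$ that it likes most, or all of $B$ if it has fewer. Let $B'$ be the set of unmarked items of $B$. Then $|B'|\ge|A|-rh$.

We claim that, in every sub-population,
$$v_{S^\star}\ge v_S+\sum_{j\in B'}v_{S-j}u_j-(1+2\theta)\sum_{i\in A}v_Su_i-3\theta-2\sqrt{v_S}\,1_{\rm bad}.\tag{9}$$
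By continuity we may assume that all $v_i$ are positive. Write $v_i=e^{-\lambda_i}$, $\lambda_U=\sum_{i\in U}\lambda_i$ and $\lambda=\lambda_S$. Every $j\in B'$ has $\lambda_j\le\lambda/h$, so
$$\sum_{j\in B'}v_{S-j}u_j\le e^{-\lambda}\lambda_Be^{\lambda/h}\le v_S\lambda_B+\lambda^2e^{-\lambda/2}/h\le v_S\lambda_B+3\theta.$$
If the sub-population is not bad, (9) follows from $v_{S^\star}\ge v_S(1+\lambda_B-\lambda_A)$ and from $\lambda_i\le(1+2\theta)u_i$ for $i\in A$. If it is bad, (9) follows from $v_S(1+\lambda_B)\le2\sqrt{v_S}$.

Take expectations in (9), and use (8) and the Cauchy–Schwarz inequality. This gives
$$L(S)-L(S^\star)\le(1+2\theta)|A|(\ell+\beta)-(|A|-rh)\ell+3\theta+2\sqrt2\,\theta.$$
Since $|A|\ell\le1$ and $rh\ell\le2\theta^2\le\theta$, the right side is at most $9\theta+2m\beta$. ∎
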